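# Unconfoundedness in Fixed Effect Models from One Orthogonality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arkhangelsky and Imbens [2018] show that when covariates and treatments follow an exponential family within clusters, adjusting for the covariates and one vector of cluster averages removes all cluster-level confounding. I give a direct proof of this theorem under the original assumptions. The proof is one chain of three equalities. It has no lemmas, and it does not use the factorization theorem, the distribution of the cluster effect given the data, or the rules for combining conditional independence statements. The idea is to form the treatment residual in a single reference cluster. Moving to another cluster and averaging out the potential outcomes each multiply this residual by a function to which it is orthogonal by construction.

**Keywords:** fixed effects, clustering, unconfoundedness, propensity score, exponential family, change of measure.

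## 1 Introduction

Consider a researcher who observes a few units from each of many clusters. She believes that treatment is as good as random among units with the same covariates in the same cluster, but the clusters are too small to be analyzed one at a time. She therefore needs to know which comparisons across clusters are valid. The main theorem of Arkhangelsky and Imbens [2018], their Theorem 1, gives an answer. If the distribution of covariates and treatment varies across clusters within an exponential family, then it is enough to match on the unit's covariates and on the cluster's sample average of the sufficient statistic. Their estimation and inference results are built on this fact.

In this paper I give a shorter proof. The existing argument establishes that the cluster average carries all the information about the unobserved cluster effect. It separately establishes that the other units carry no further information about a unit's potential outcomes, and then combines the two statements. I instead write down a candidate for the propensity score and check the one moment condition that is equivalent to the theorem. The complete proof is in Appendix A.1.

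Adjusting for cluster averages goes back to Mundlak [1978]. Rosenbaum [1984] conditions on a sufficient statistic of the assignment model, and He [2018] does so to remove cluster-level confounders. The theorem studied here reappears in Arkhangelsky and Imbens [2019, 2024] and has a panel analogue in Arkhangelsky and Imbens [2021]. Ben-Michael et al. [2026] use it in a weighting framework, and Fu et al. [2026] adapt it to networks.

The tools I use are classical. The change of measure is the one Halmos and Savage [1949] use to prove the factorization theorem. Establishing unconfoundedness by computing a treatment probability follows Rosenbaum and Rubin [1983], and expressing conditional independence through orthogonality is standard (e.g., Daudin [1980]). My contribution is the observation that the potential outcomes can be carried through the change of measure, so that this one calculation proves the whole theorem.

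## 2 Sufficiency versus Orthogonality Arguments

This section fixes the notation and compares the two lines of argument.

### 2.1 The Set Up

The theorem concerns one sampled unit and its cluster. Number the sampled units in that cluster $j=1,\ldots,m$, with the unit of interest first. Unit $j$ has potential outcomes $(Y_j(0),Y_j(1))$, covariates $X_j\in\mathbb{R}^K$, and treatment $W_j\in\{0,1\}$. Let $C$ be the identity of the cluster in the population, with distribution $\pi$. Let $U=u(C)$ be its unobserved characteristic, which may have any dimension. For a given vector-valued function $S$, define

$$
Z:=\big((X_1,W_1),\ldots,(X_m,W_m)\big),\qquad \overline S:=\frac1m\sum_{j=1}^m S(X_j,W_j),\qquad B:=(X_1,\overline S).
$$

In the notation of the original paper, $C$, $U$, $m$ and $\overline S$ are $C_i$, $\overline U_{C_i}$, $N_c$ and $\overline S_{C_i}$. All functions are measurable.

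### 2.2 Arguments Based on Sufficiency

The original proof has four parts:

1. It transfers unconfoundedness from $C$ to $U$ (their equation (3.3)).
2. It proves an exclusion result (Lemma A1 and Corollary A1).
3. It proves a sufficiency result (Lemma A3, by repeating the proof of Lemma A2), taking the sufficiency property of exponential families as known.
4. It joins these results by two chains of iterated expectations.

This can be condensed with the conditional independence rules of Dawid [1979]. The shortest version I know passes through three intermediate statements:

$$
Z\perp\!\!\!\perp C\mid \overline S,\qquad\quad W_1\perp\!\!\!\perp C\mid B,\qquad\quad W_1\perp\!\!\!\perp \big(Y_1(0),Y_1(1)\big)\mid B,C. \tag{2.1}
$$

The first comes from the factorization theorem. The second follows from the first by the weak union rule. The third follows from random sampling and within-cluster unconfoundedness, by contraction and weak union. One more contraction gives the theorem.

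Related results are organized in the same way. Arkhangelsky and Imbens [2019] state the second relation in (2.1) as their Lemma 1. Theorem 2 of He [2018] and Proposition 2 of Arkhangelsky and Imbens [2021] take sufficiency as a hypothesis and supply the combining step. (For these papers I rely on the statements in the main text. I have not examined their appendices, or that of the 2024 journal version.)

### 2.3 An Argument Based on Orthogonality

Take any one member of the exponential family as a reference, and let $R$ be the residual of $W_1$ from its conditional mean given $B$ under that reference. Under the reference, $R$ is orthogonal to every function of $B=(X_1,\overline S)$. Within a given cluster, averaging out the potential outcomes produces a function of $X_1$. Passing from that cluster to the reference produces a likelihood ratio, which is a function of $\overline S$. The product of the two is a function of $B$, so $R$ is orthogonal to it, and the theorem follows.

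To see the saving, note that the usual proof of the first statement in (2.1) is already a change of measure of this kind. The argument here is that calculation with one extra factor. None of the three statements in (2.1) has to be derived, and nothing remains to be combined.

## 3 An Alternative Proof of Unconfoundedness

### 3.1 The Assumptions

The assumptions are those of Arkhangelsky and Imbens [2018], with the same numbers.

**Assumption 3.1.** (Balanced clustered sampling) *Clusters are drawn at random from a super-population, and $m$ units are drawn at random from each. Thus, given $C$, the tuples $(Y_j(0),Y_j(1),X_j,W_j)$, $j=1,\ldots,m$, are independent draws from the population distribution of that cluster.*

**Assumption 3.2.** (Unconfoundedness within clusters)

$$
W_1\perp\!\!\!\perp\big(Y_1(0),Y_1(1)\big)\ \big|\ X_1,C. \tag{3.1}
$$

**Assumption 3.3.** (Random effects)

$$
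\big(Y_1(0),Y_1(1),X_1,W_1\big)\perp\!\!\!\perp C\ \big|\ U. \tag{3.2}
$$

**Assumption 3.4.** (Exponential family) *Given $U=u$, the pair $(X_1,W_1)$ has density*

$$
f(x,w\mid u)=a(u)\,h(x,w)\exp\big\{\eta(u)^\top S(x,w)\big\} \tag{3.3}
$$

*with respect to a fixed $\sigma$-finite measure, where $h$ is an arbitrary carrier and $a(u)>0$ is the normalizing constant.*

### 3.2 The Identification Result

**Theorem 1.** (Unconfoundedness with sufficient statistic; Arkhangelsky and Imbens [2018]) *Under Assumptions 3.1–3.4,*

$$
W_1\perp\!\!\!\perp\big(Y_1(0),Y_1(1)\big)\ \big|\ X_1,\overline S. \tag{3.4}
$$

The proof is in Appendix A.1.

COMMENT 1: This is the original statement in full. The independence holds jointly for the two potential outcomes and for every cluster size. The covariates may be discrete, continuous or mixed. No overlap or moment condition is imposed, and $\overline S$ need not have a density. □

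COMMENT 2: The proof uses Assumption 3.3 only to say that (3.3) is also the density of $(X_1,W_1)$ given $C$. The part of that assumption that restricts the potential outcomes is never used. □

COMMENT 3: The proof also shows that the propensity score $\mathbb{E}[W_1\mid B]$ can be computed under any single member of the family, whatever the distribution of clusters. □

### 3.3 An Example

Let $m=2$ and $S(x,w)=(x,w)$, so that $\overline S=(\overline X,\overline W)$ consists of the Mundlak averages. Take the dominating measure to be the product of a measure in $x$ and counting measure in $w$. Knowing $B$ is then the same as knowing $X_1$, $X_2$ and $W_1+W_2$.

If both units have the same treatment, the residual $R$ is zero. Otherwise there are two possible assignments. They have the same exponential factor, so under any reference the first unit is treated with probability

$$
e(B)=\frac{h(X_1,1)\,h(X_2,0)}{h(X_1,1)\,h(X_2,0)+h(X_1,0)\,h(X_2,1)}.
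$$

In this case $R=W_1-e(B)$ is the familiar conditional logit residual (e.g., Chamberlain [1980]).

## 4 Extensions

The same calculation gives the companion results of the original paper. None of them is needed for Theorem 1. The proofs are in Appendix A.2.

### 4.1 All Covariates and Treatments in the Cluster

**Proposition 1.** (Joint independence) *Under Assumptions 3.1–3.4,*

$$
Z\perp\!\!\!\perp\big(Y_1(0),Y_1(1),C\big)\ \big|\ X_1,\overline S. \tag{4.1}
$$

COMMENT 1: Together with independence across clusters, (4.1) gives Corollary A2 of Arkhangelsky and Imbens [2018], the form of the result needed for inference. □

COMMENT 2: Suppose $m$ is random and that, given $(C,m)$, the units are independent draws from the population of cluster $C$. The assumptions then hold conditionally on $m$, with $\pi$ the distribution of $C$ given $m$. Hence (3.4) and (4.1) hold with $m$ added to the conditioning variables, as in Arkhangelsky and Imbens [2019]. □

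### 4.2 The Empirical Distribution

Let $\mathbb{P}$ be the empirical distribution of the $m$ pairs $(X_j,W_j)$, identified with the sorted list of those pairs. The next statement is Proposition 1 of Arkhangelsky and Imbens [2018], here without Assumption 3.3.

**Proposition 2.** (Unconfoundedness with empirical measure) *Under Assumptions 3.1 and 3.2,*

$$
W_1\perp\!\!\!\perp\big(Y_1(0),Y_1(1)\big)\ \big|\ X_1,\mathbb{P}. \tag{4.2}
$$

## 5 Conclusion

The two substantive assumptions behind the theorem play the same role. Within-cluster unconfoundedness makes the potential outcomes enter through a function of the unit's covariates. The exponential family makes the cluster enter through a function of the cluster average. A residual that is orthogonal to all functions of these two variables eliminates both at once.

## References

Dmitry Arkhangelsky and Guido W. Imbens. The role of the propensity score in fixed effect models. Working paper, arXiv:1807.02099, version of September 2018.

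Dmitry Arkhangelsky and Guido W. Imbens. The role of the propensity score in fixed effect models. arXiv:1807.02099, revised version of April 2019.

Dmitry Arkhangelsky and Guido W. Imbens. Double-robust identification for causal panel data models. NBER Working Paper 28364, arXiv:1909.09412, 2021.

Dmitry Arkhangelsky and Guido W. Imbens. Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies*, 91(5), 2024.

Eli Ben-Michael, Avi Feller, and Luke Keele. A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041, 2026.

Gary Chamberlain. Analysis of covariance with qualitative data. *Review of Economic Studies*, 47(1):225–238, 1980.

J. J. Daudin. Partial association measures and an application to qualitative regression. *Biometrika*, 67(3):581–590, 1980.

A. Philip Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society, Series B*, 41(1):1–31, 1979.

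Lianyan Fu, Rui Wang, and Zihan Zhang. Graph neural networks for generalized Mundlak estimator under network confounding. arXiv:2605.29238, 2026.

Paul R. Halmos and Leonard J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20(2):225–241, 1949.

Zhulin He. Inverse conditional probability weighting with clustered data in causal inference. arXiv:1808.01647, 2018.

Yair Mundlak. On the pooling of time series and cross section data. *Econometrica*, 46(1):69–85, 1978.

Paul R. Rosenbaum. Conditional permutation tests and the propensity score in observational studies. *Journal of the American Statistical Association*, 79(387):565–574, 1984.

Paul R. Rosenbaum and Donald B. Rubin. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70(1):41–55, 1983.

## A Identification Results

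### A.1 The main result

**Proof of Theorem 1:** Fix any value $u_0$ of $U$. Let $\mathbb{E}_0$ denote expectation when the $m$ pairs in $Z$ are independent with density $f(\cdot\mid u_0)$. By Assumptions 3.1, 3.3 and 3.4, given $C=c$ these pairs are independent with density $f(\cdot\mid u(c))$. Their joint density is therefore the reference density times

$$
L_c(\overline S):=\left(\frac{a(u(c))}{a(u_0)}\right)^{m}\exp\Big\{m\big(\eta(u(c))-\eta(u_0)\big)^\top\overline S\Big\}.
$$

Let $I$ be the indicator of any event determined by $(Y_1(0),Y_1(1))$. Choosing versions of the conditional expectations with values in $[0,1]$, define

$$
e(B):=\mathbb{E}_0[W_1\mid B],\qquad R:=W_1-e(B),\qquad q(X_1,C):=\mathbb{E}[I\mid X_1,C].
$$

Then for every bounded function $g$,

$$
\mathbb{E}\big[R\,g(B)\,I\big]
=\mathbb{E}\big[R\,g(B)\,q(X_1,C)\big]
=\int \mathbb{E}_0\big[R\,g(B)\,q(X_1,c)\,L_c(\overline S)\big]\,\pi(dc)
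=0. \tag{A.1}
$$

For the first equality, units $2,\ldots,m$ are independent of unit 1 given $C$, so integrating them out turns $R\,g(B)$ into a bounded function of $(X_1,W_1,C)$. By Assumption 3.2, $I-q(X_1,C)$ has mean zero given these variables. The second equality conditions on $C=c$ and inserts the likelihood ratio. The third holds because $\mathbb{E}_0[R\mid B]=0$ and, for fixed $c$, the factor multiplying $R$ is a function of $B$. That factor is integrable because $\mathbb{E}_0[L_c(\overline S)]=1$.

Since $g$ is arbitrary, (A.1) says that $\mathbb{E}[W_1I\mid B]=e(B)\,\mathbb{E}[I\mid B]$. The case $I=1$ gives $e(B)=\mathbb{E}[W_1\mid B]$. Hence

$$
\mathbb{E}[W_1I\mid B]=\mathbb{E}[W_1\mid B]\;\mathbb{E}[I\mid B],
$$

which for binary $W_1$ is the definition of (3.4). □

### A.2 The extensions

**Proof of Proposition 1:** Let $J$ be the indicator of any event determined by $Z$, and let $I$ be the indicator of any event determined by $(Y_1(0),Y_1(1),C)$. Repeat the preceding proof with $e(B):=\mathbb{E}_0[J\mid B]$ and $R:=J-e(B)$. Because $C$ is among the conditioning variables in Assumption 3.2, $I-q(X_1,C)$ still has mean zero given $(X_1,W_1,C)$. So (A.1) holds, and it gives $\mathbb{E}[JI\mid B]=\mathbb{E}[J\mid B]\,\mathbb{E}[I\mid B]$. □

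**Proof of Proposition 2:** Now set $B:=(X_1,\mathbb{P})$. Let $e(x,\mathbb{P})$ be the fraction treated among the sampled units with covariate value $x$, and let $R:=W_1-e(B)$. Take $I$, $q$ and $g$ as in the proof of Theorem 1. The first equality in (A.1) used only Assumptions 3.1 and 3.2, so it still holds. Grouping units by covariate value shows that

$$
\sum_{j=1}^m\big(W_j-e(X_j,\mathbb{P})\big)\,g(X_j,\mathbb{P})\,q(X_j,C)=0
$$

identically. By Assumption 3.1 the $m$ terms have the same expectation, so each has expectation zero. The first term is $R\,g(B)\,q(X_1,C)$, and therefore $\mathbb{E}[R\,g(B)\,I]=0$. The last paragraph of the proof of Theorem 1 now gives (4.2). □
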